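# Beating the best model without finding it: test set reuse against a pool of classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attacks on a reused test set are usually measured against random guessing. On a benchmark, however, the score to beat is that of the best competing model. We ask how many accuracy queries it takes to score at least as well as the best of $M$ given classifiers, on an arbitrary test set with $n$ points and $m$ classes. We show that the answer is $\tilde\Theta(\min\{M,\ \sqrt{n\log M}+m\})$ for all $M\le 2^n$. For $n^3\le M\le\exp(n^{0.99})$ and $m\le M$ we determine it up to a constant factor: it is $\Theta(\sqrt{n\log M\log m/\log n}+m)$. In the same range, identifying the best classifier is as expensive as reconstructing every test label. Thus it is almost quadratically cheaper to beat the winner of a polynomial-size pool than to name it. Multiple classes, which multiply the cost of a fixed bias by about $m$, offer little protection against this kind of overfitting.

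## 1 Introduction

Machine learning benchmarks are evaluated many times on the same test set, and each reported accuracy reveals something about the test labels. An analyst who chooses classifiers adaptively can turn this information into a higher score [DFH+15, BH15].

Feldman, Frostig and Hardt [FFH19] studied this effect in problems with $m$ classes. They showed that if the $n$ test labels are uniformly random, then $k$ accuracy queries improve on random guessing by at most $\tilde O(\max\{\sqrt{k/(mn)},k/n\})$. Acharya and Suresh [AS20] gave matching attacks. So in the main regime, the number of queries needed for a fixed bias grows linearly with $m$.

A participant in a benchmark has a different target. There is a large pool of plausible models, such as all checkpoints in a hyperparameter grid or all majority votes of published classifiers. Some of them are truly better than others. An honest analyst reaches the best score in a pool of $M$ models by evaluating all $M$. *How many queries does an attacker need to reach the same score?*

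For uniformly random labels there is little to ask. The best model is then only the luckiest one. As long as $\log M\ll n/m$, its expected bias is $O(\sqrt{\log M/(mn)})$, which the attack of [AS20] attains with $O(\log M)$ queries. For arbitrary labels, known results offer two strategies: evaluate the whole pool, or reconstruct the whole test set. We show that one can do far better than both once $M$ is well above $\sqrt n+m$, and we determine by how much.

### 1.1 Our contributions

As in the reconstruction-based attack of [FFH19], the attacker knows the test points but not their labels, and receives the exact accuracy of every classifier it submits. It also knows the pool. An attack *matches* the pool if, for every labeling of the test set, with probability at least $2/3$ its output is at least as accurate as every member. The output need not belong to the pool. Let $K(n,m,M)$ be the number of queries needed to match the hardest pool of at most $M$ classifiers.

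**Theorem 1.1 (Large pools).** *Fix $\gamma\in(0,1)$. For $n^3\le M\le\exp(n^{1-\gamma})$ and $2\le m\le M$,*
$$K(n,m,M)=\Theta\left(\sqrt{\frac{n\log M\log m}{\log n}}+m\right),$$
*with constants that depend only on $\gamma$.*

For binary labels and $M=n^3$, say, the answer is $\Theta(\sqrt n)$. The number of classes contributes only a factor of $\sqrt{\log m}$ and an additive $m$. The attack works for pools of every size, and it strictly beats the best member unless that member is perfect. It is optimal up to logarithmic factors over a much wider range.

**Theorem 1.2 (General pools).** *Let $2\le M\le 2^n$, $m\ge2$ and $U=\min\{M,\sqrt{n\log M}+m\}$. Then $K(n,m,M)$ is $O(U)$ and $\Omega(U/\log^{3/2}n)$.*

So for up to about $\sqrt n$ models, essentially nothing beats evaluating them all. Beyond that point, additional models are almost free. This saving depends on being allowed to leave the pool. Define $K_{\rm sel}$ like $K$, but for attacks that must output a member of the pool.

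**Theorem 1.3 (Selection).** *In the range of Theorem 1.1, $K_{\rm sel}(n,m,M)=\Theta(n\log m/\log n+m)$.*

This is the cost of recovering all the labels. The gap between Theorems 1.1 and 1.3 means that a top score can be obtained long before the best model can be identified.

The pool can also be the set of possible outputs of a procedure that sees the test labels. For binary labels, any classifier built from $b\ge1$ leaked bits is therefore matched with $O(\sqrt{nb})$ queries. By the Sauer–Shelah lemma, the best fit to the test labels from a class of VC dimension $v\ge1$ is matched with $O(\sqrt{nv})$ queries.

**Techniques.** A natural first attack reconstructs about $k$ random labels and picks the model that does best on them. Ignoring logarithms, it loses $n/\sqrt k$ points to the best model. It can win back $k$ points by correcting individual errors, so it breaks even at $k\approx n^{2/3}$.

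Our attack exploits the reason that selection fails. Suppose there are $W$ points on which exactly one of two models is right. The sample can misjudge their score difference by about $\sqrt{Wn/k}$. But if the two models are nearly tied, then splicing them together block by block gains about $\sqrt{Wk}$ points with $k$ queries. These quantities balance at $k\approx\sqrt n$ for every $W$. Having many classes may make $W$ small, but that shrinks the loss and the gain by the same factor.

For the lower bound we hide one good model in a random pool. We show that a few queries cannot distinguish the resulting labels from uniform ones, on which the attacker's gain is limited.

Our results are asymptotic and we have not optimized constants. Outside the range of Theorem 1.1, a logarithmic gap remains.

### 1.2 Related work

The query model and the description length argument that we use in Section 3.2 are those of [FFH19], building on [DFH+15, BH15]. The experiments in [FFH19] give the attacker one good model, while their upper bound concerns uniform labels. Our splicing step is the block attack of [AS20], applied to two arbitrary classifiers and arbitrary labels in place of two constant classifiers and uniform labels. Mania et al. [MMS+19] bound overfitting when the submitted models are similar. Work on label-efficient model selection, such as [KGK+21], aims to output a member of the pool. We know of no earlier study of the number of accuracy queries needed to match a pool.

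Recovering labels from accuracies is black-peg Mastermind, studied by Erdős and Rényi [ER63] and Chvátal [Chv83]. Its query complexity was settled by Martinsson and Su [MS24] and Martinsson [Mar22]. We use it, and optimal coin weighing [GK00, Bsh09, Mar22], as black boxes.

Closest in spirit to our attack is the work of Bousquet and Zhivotovskiy [BZ21] on learning with abstention, which builds on aggregation methods such as Audibert's star algorithm [Aud07]. They pair an empirical risk minimizer with a near-minimizer and abstain where the two disagree. We borrow this pairing. In their setting the gain on the disagreement region is granted by the loss function and is linear in the region's size. Here it must be bought with queries and grows as a square root.

Our lower bounds use soft covering [Wyn75, HV93], strong data processing [AG76], and the communication complexity of set disjointness [KS92, Raz92]. The appendix adapts the averaging of scores in the Blachman–Stam inequality [Sta59, Bla65] to adaptive queries.

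## 2 Preliminaries

Throughout, $n,m,M\ge2$. Since the test points are known, we identify the test set with its label vector $y\in[m]^n$ and a classifier with its vector of predictions $f\in[m]^n$. The *score* of $f$ is $s(f)=|\{i:f_i=y_i\}|$ and its accuracy is $\mathsf{acc}(f)=s(f)/n$. A query returns the score of a chosen vector. A $k$-query attack may be adaptive and randomized. Its *transcript* $T$ is the sequence of answers, which takes at most $(n+1)^k$ values. A pool is a nonempty set $F\subseteq[m]^n$.

**Fact 2.1** ([Mar22, Theorem 1.1 and Proposition 3.4(ii)]). *There are deterministic adaptive algorithms that*

*(a) find an unknown vector in $[m]^t$ with $O(t\log m/\log(t+1)+m)$ score queries;*

*(b) find $n$ unknown non-negative integers with known sum $w\ge1$ with $O(w\log n/\log(w+1))$ subset-sum queries.*

### 2.1 Information and concentration

Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. We use the standard inequalities
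$$\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)\le\chi^2(P\|Q)$$
and the following tail bounds.

- *Chernoff.* For $0\le x\le1$, $\Pr[\mathsf{Bin}(n,p)\ge(1+x)np]\le e^{-x^2np/3}$.
- *Bernstein.* Consider a sum of independent variables, each within $a$ of its mean, with total variance at most $v$. It deviates from its mean by more than $\sqrt{2vL}+2aL/3$ with probability at most $2e^{-L}$.
- *Hoeffding–McDiarmid.* Consider a function of $N$ independent variables, each of which can change its value by at most $a$. It falls $x$ or more below its mean with probability at most $e^{-2x^2/(Na^2)}$.

## 3 Lower bounds

Our hard instances use labels in $[d]$ for some $d\le m$. The attacker may still predict labels outside $[d]$. These are always wrong, so we treat them as one *blank* symbol. All statements in this section allow blanks in queries and outputs. Let $\mu$ be the uniform distribution on $[d]^n$.

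### 3.1 Large pools

Fix $\epsilon\in(0,1)$. For $c\in[d]^n$, let $P_c$ be the distribution of $y$ in which, independently for each $i$, the label $y_i$ is copied from $c_i$ with probability $\epsilon$ and is uniform on $[d]$ otherwise. We first show that only a small fraction of any information about $y$ is information about $c$.

**Lemma 3.1.** *Let $c\sim\mu$ and $y\sim P_c$, and let $T$ be a function of $y$. Then $I(c;T)\le\eta H(T)$, where $\eta=2d\epsilon^2/\ln d$.*

*Proof.* Let $\phi(x)=x\ln x-x+1$. The ratio
$$\frac{\phi(x)}{(x-1)^2}=\int_0^1\frac{1-\tau}{1+\tau(x-1)}\,d\tau$$
decreases in $x$. Since $\ln d\ge2(d-1)/(d+1)$, we have $\phi(d)\ge\frac{d-1}2\ln d$. Hence $(x-1)^2\le\frac{2d}{\ln d}\phi(x)$ on $[0,d]$. If $\pi$ is uniform on $[d]$ and $\nu$ is any distribution on $[d]$, it follows that
$$D(\epsilon\nu+(1-\epsilon)\pi\,\|\,\pi)\le\epsilon^2\chi^2(\nu\|\pi)\le\eta D(\nu\|\pi).$$

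The joint law of $(c,y)$ is symmetric, so we may draw $y\sim\mu$ and then $c\sim P_y$. Let $Z$ be any function of $y$. Taking $\nu$ to be the law of $y_i$ given $Z$ and averaging gives $I(c_i;Z)\le\eta I(y_i;Z)$. Also, $c_{<i}$ is obtained from $y_{<i}$ using independent noise. Therefore
$$I(c;T)=\sum_iI(c_i;T,c_{<i})\le\sum_iI(c_i;T,y_{<i})\le\eta\sum_iI(y_i;T,y_{<i})=\eta H(T).\qquad\square$$

Next we replace the uniformly random $c$ by a random member of a small pool. This step would fail for general leaks, since a single bit could announce that some member scores well. It works for accuracy queries because there are few of them.

**Lemma 3.2.** *Let $n$ be larger than an absolute constant, and let $d,k\le n$ and $M\ge n^3$. Suppose that*
$$\frac{2d\epsilon^2}{\ln d}\,k\ln(n+1)\le\frac{\ln M}{1000}.\tag{1}$$
*Then there are $f^1,\dots,f^M\in[d]^n$ such that the acceptance probability of any $k$-query algorithm differs by at most $0.03$ between $y\sim\mu$ and $y\sim P_F:=\frac1M\sum_jP_{f^j}$.*

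*Proof.* A *cell* is a nonempty set of the form
$$A=\{y\in[d]^n: s(q^1)=a_1,\dots,s(q^k)=a_k\}.$$
There are at most $((d+1)^n(n+1))^k\le(n+1)^{n(n+1)}$ cells. Put
$$\lambda_A(c)=\frac{P_c(A)}{\mu(A)},\qquad\Gamma=M^{0.1},\qquad\psi_A=\mathbb E_{c\sim\mu}\min\{\lambda_A(c),\Gamma\}.$$
Since $\mathbb E_cP_c=\mu$, we have $\psi_A\le1$.

Draw $f^1,\dots,f^M$ independently from $\mu$. For a fixed cell, Hoeffding's inequality gives $\frac1M\sum_j\min\{\lambda_A(f^j),\Gamma\}\ge\psi_A-0.01$ except with probability $\exp(-M^{0.8}/5000)$. As $M^{0.8}\ge n^{2.4}$, a union bound lets us fix a pool such that
$$P_F(A)\ge\mu(A)(\psi_A-0.01)\quad\text{for every cell }A.$$

By fixing its coins, we may assume that the algorithm is deterministic and makes exactly $k$ queries. Its transcripts partition $[d]^n$ into cells, and we identify $T$ with the cell containing $y$. Summing over this partition,
$$\sum_A\min\{\mu(A),P_F(A)\}\ge\sum_A\mu(A)\psi_A-0.01\ge\Pr_{c\sim\mu,\,y\sim P_c}[\lambda_T(c)\le\Gamma]-0.01.$$

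The variable $\ln\lambda_T(c)$ has mean $I(c;T)$, which is at most $(\ln M)/1000$ by Lemma 3.1 and (1). Its negative part has mean at most $1$, because $x\ln(1/x)\le1$. Markov's inequality for its positive part gives
$$\Pr[\lambda_T(c)>\Gamma]\le\frac{(\ln M)/1000+1}{0.1\ln M}\le0.02$$
for large $n$. So the two laws of $T$ are within total variation distance $0.03$. $\square$

We also need a bound on the bias achievable on uniform labels. The bound of [FFH19] would cost a logarithmic factor in Theorem 1.1. Acharya and Suresh [AS20] removed that factor for one query. The following lemma, proved in Appendix A, removes it in the range we need.

**Lemma 3.3.** *Let $R\ge2$ be an integer and $\iota=\frac{k\ln(n+1)}{n\ln R}$. For $y\sim\mu$, every $k$-query attack has expected accuracy at most $\frac1d+40R\iota+15\sqrt{\iota/d}$.*

**Theorem 3.4.** *There are absolute constants $\rho_0,\kappa>0$ such that the following holds. Let $M\ge n^3$, $\rho=n/\ln M\ge\rho_0$ and $d=\min\{m,\lfloor\rho^{1/4}\rfloor\}$. Then*
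$$K+1\ge\kappa\,\frac{\sqrt{n\ln M\ln d\ln\rho}}{\ln(n+1)}\qquad\text{and}\qquad K_{\rm sel}+1\ge\kappa\,\frac{n\ln d}{\ln(n+1)}.$$

*Proof.* Take $\kappa=10^{-8}$ and $\rho_0$ large, which makes $n$ and $M$ large as well. Consider a $k$-query attack with output $z$, followed by one more query to learn $\mathsf{acc}(z)$. We will apply Lemma 3.2 to these $k+1$ queries. Write $u=d\epsilon^2$.

Suppose that $d\epsilon\le1$. Under $P_c$, the vector $c$ is correct on each point independently, with a probability in $[\frac1d+\frac\epsilon2,\frac2d]$. By Chebyshev's inequality,
$$\Pr_{y\sim P_F}\left[\max_j\mathsf{acc}(f^j)\ge\frac1d+\frac\epsilon4\right]\ge1-\frac{32}{nu}.\tag{2}$$

*Matching.* Choose $\epsilon$ so that $u=\sqrt{\ln d/(\rho\ln\rho)}$. Then $d\epsilon=\sqrt{du}\le\rho^{-1/8}$ and $nu\ge\sqrt n$. Moreover,
$$H^*:=\sqrt{n\ln M\ln d\ln\rho}=\frac{\ln M\ln d}{u}=nu\ln\rho\le n.$$
Suppose that $(k+1)\ln(n+1)\le\kappa H^*$. Then (1) holds for $k+1$ queries. Let $F$ be the pool from Lemma 3.2.

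Let $p$ be the probability under $\mu$ that $\mathsf{acc}(z)\ge\frac1d+\frac\epsilon8$. Modify the attack so that it outputs a uniformly random vector in $[d]^n$ whenever this event fails. Its expected accuracy is then at least $\frac1d+\frac{p\epsilon}8$.

Apply Lemma 3.3 to the modified attack with $R=\lfloor\rho^{1/8}\rfloor$. We have $\ln R\ge\frac1{16}\ln\rho$, so $\iota\le16\kappa u$. Also $Ru=(Rd\epsilon)\epsilon\le\epsilon$. Thus
$$\frac{p\epsilon}8\le(640\kappa+60\sqrt\kappa)\epsilon\le0.01\epsilon,$$
and $p\le0.08$. Under $P_F$ the same event has probability at most $0.11$. By (2), with probability at least $0.88$ the attack falls short of the pool by more than $\epsilon/8$. So it does not match $F$.

*Selection.* Choose $\epsilon$ so that $u=100/\rho$. Then $d\epsilon\le1$ and $nu=100\ln M$. If $(k+1)\ln(n+1)\le\kappa n\ln d$, then $k+1\le n$ and (1) again holds for $k+1$ queries. Let $F$ be the resulting pool.

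By (2), a successful attack has $\mathsf{acc}(z)\ge\frac1d+\frac\epsilon4$ with probability at least $0.65$ under $P_F$, and hence at least $0.62$ under $\mu$. But $z\in F$. By the Chernoff bound, the probability under $\mu$ that any member of $F$ is this accurate is at most $Me^{-nu/48}\le1/M$. This is a contradiction. $\square$

**Remark 3.5.** The bound does not rely on the requirement to match exactly. For $m=2$ and $M=n^3$, the proof shows that an attack with fewer than $c\sqrt n$ queries, for a small constant $c$, falls short by $\Omega(n^{3/4})$ test points. With $O(\sqrt n)$ queries the shortfall disappears.

### 3.2 Small pools

**Theorem 3.6.** *For all $n,m,M\ge2$, we have $K\ge\min\{M,m\}/6$ and $K=\Omega(\min\{M,\sqrt n\}/\log n)$.*

*Proof.* Let $m'=\min\{M,m\}$ and $F=\{(\ell,1,\dots,1):\ell\in[m']\}$. Draw $y$ uniformly from $F$. Matching the pool means outputting $y$, and a query $q$ reveals only whether $q_1=y_1$. A deterministic $k$-query attack therefore succeeds on at most $k+1$ values of $y$. This gives $K\ge2m'/3-1\ge m'/6$. In particular $K\ge1$, so for the second bound we may assume that $n$ is large.

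Let $w=\lfloor\sqrt n\rfloor$ and $N=\min\{M,w\}$. Choose disjoint blocks $B_1,\dots,B_N$ of $w$ points each. Let $f^j$ predict $2$ on $B_j$ and $1$ elsewhere, and let $\mathbf 1$ be the all-ones vector. Suppose that a $k$-query attack matches $\{f^1,\dots,f^N\}$. We may assume $k\log_2(n+1)\le w/12$, since otherwise we are done.

We use the attack to decide whether Alice's set $X\subseteq[N]$ meets Bob's set $Y\subseteq[N]$. Public coins assign each point independently to Alice, to Bob or to nobody, with equal probabilities. A point in $B_j$ has label $2$ if its owner's set contains $j$. All other points have label $1$. The players can compute any score with $O(\log n)$ bits of communication. They run the attack with further public coins, obtain $z$, and report an intersection if $G(z):=s(z)-s(\mathbf 1)\ge w/6$.

If $j\in X\cap Y$, then $G(f^j)$ is a sum of $w$ independent signs of mean $1/3$. It is at least $w/6$ except with probability $e^{-w/72}$. So the players are right with probability at least $2/3-e^{-w/72}$.

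If $X\cap Y=\emptyset$, the labels are independent and each equals $2$ with probability at most $1/3$. For a fixed $z$, a point with $z_i\ne1$ contributes $-1$ to $G(z)$ if $y_i=1$, and at most $1$ otherwise. Since $\frac23\cdot\frac12+\frac13\cdot2=1$, we get $\mathbb E\,2^{G(z)}\le1$. Once its coins are fixed, the attack has at most $(n+1)^k$ possible outputs. So the players err with probability at most $(n+1)^k2^{-w/6}\le2^{-w/12}$.

Public-coin protocols for set disjointness with error at most $0.4$ need $\Omega(N)$ bits [KS92, Raz92]. Hence $(k+2)\log n=\Omega(N)$. $\square$

## 4 An attack that beats the pool

In this section we prove the following theorem, which assumes nothing about the labels or the pool.

**Theorem 4.1.** *Let $|F|\le M$, $\delta\in(0,1)$, $L=\ln(8M^2/\delta)$ and $k_0=\sqrt{nL\ln m/\ln n}$. There is an attack with $O(k_0+m)$ queries that, for every $y\in[m]^n$, with probability at least $1-\delta$ outputs $z$ with*
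$$s(z)\ge\min\Big\{n,\ \max_{f\in F}s(f)+k_0\Big\}.$$

### 4.1 Reading, repairing and splicing

**Lemma 4.2 (Reading).** *The labels of any set $S$ of at most $t$ points can be found with $O(t\log m/\log(t+1)+m)$ queries.*

*Proof.* Predict $1$ outside $S$ in every query, which adds an unknown constant $a$ to each answer. The answers to the $m$ queries that are constant on $S$ sum to $|S|+ma$. This determines $a$, and Fact 2.1(a) applies. $\square$

**Lemma 4.3 (Repairing).** *Given $z\in[m]^n$ and an integer $r\ge2$, one can find $z'$ with $s(z')\ge\min\{n,s(z)+r\}$ using $O(r\log(nm)/\log r+m)$ queries.*

*Proof.* Choose any $z^\circ$ that differs from $z$ at every point. Give point $i$ the weight
$$1-\mathsf{Ind}(y_i=z_i)+\mathsf{Ind}(y_i=z_i^\circ)\in\{0,1,2\}.$$
The points of positive weight are exactly the errors of $z$. The weight of a set $S$ is $|S|+s(q)-s(z)$, where $q$ equals $z^\circ$ on $S$ and $z$ elsewhere. So once $s(z)$ is known, each subset sum costs one query.

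By binary search, find the shortest prefix of $[n]$ of weight at least $2r$, or take all of $[n]$ if there is none. This set has weight at most $2r+1$, and it contains either at least $r$ errors or all of them. Locate these errors, if there are any, by Fact 2.1(b). Then read their labels by Lemma 4.2 and correct them. $\square$

For two classifiers $f,g$, let $x_i=\mathsf{Ind}(g_i=y_i)-\mathsf{Ind}(f_i=y_i)$. Then $\sum_ix_i=s(g)-s(f)$. We write
$$W(f,g)=\sum_i|x_i|$$
for the number of points on which exactly one of the two is right.

**Lemma 4.4 (Splicing).** *Given $f,g$ and an integer $B\ge2$, there is a $(B+1)$-query procedure whose output $z$ always satisfies $s(z)\ge s(f)$. If $W=W(f,g)\ge B$, then with probability at least $1-e^{-B/128}$,*
$$s(z)\ge\frac{s(f)+s(g)}2+\frac{\sqrt{BW}}{16}.$$

*Proof.* Assign the points independently and uniformly to $B$ blocks. Let $D_j$ be the sum of the $x_i$ in block $j$. Query $f$, and for each $j$ query $f$ with block $j$ replaced by $g$. This reveals every $D_j$. Let $z$ follow $g$ on the blocks with $D_j>0$ and $f$ on the others. Then
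$$s(z)=s(f)+\sum_j\max\{D_j,0\}=\frac{s(f)+s(g)}2+\frac12\sum_j|D_j|.$$

Let $\xi$ be the difference of two independent copies of $D_j$. It is a sum of independent symmetric variables in $\{-1,0,1\}$, with variance $v=\frac{2W}B(1-\frac1B)\ge W/B\ge1$. Its fourth moment is at most $3v^2+v\le4v^2$. By Hölder's inequality,
$$2\,\mathbb E|D_j|\ge\mathbb E|\xi|\ge\frac{v^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac{\sqrt v}2.$$
So $\sum_j|D_j|$ has mean at least $\sqrt{BW}/4$. It depends on the blocks of only $W$ points, and moving one point changes it by at most $2$. By McDiarmid's inequality it is at least $\sqrt{BW}/8$ except with probability $e^{-B/128}$. $\square$

### 4.2 Choosing the pair

The attack splices the apparent winner with its most dissimilar plausible rival. Neither of them has to be the best model.

> **Algorithm 1.** The pool attack.
>
> **Input:** a pool $F$, a sample size $t$ and an integer $h\ge1$.
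>
> 1. Draw $t$ points uniformly with replacement and read their labels. Let $\hat s$ and $\hat W$ be the counts $s$ and $W$ on the sample, multiplied by $n/t$.
> 2. Let $f\in F$ maximize $\hat s$. For $g\in F$, put $\hat V(g)=2\hat W(f,g)+3h$.
> 3. Call $g\in F$ *plausible* if $\hat s(f)-\hat s(g)\le\sqrt{h\hat V(g)}$. Choose a plausible $g$ with the largest $\hat V(g)$.
> 4. Splice $f$ and $g$ with $B=2^{13}h$ blocks.
> 5. Repair the result with $r=204h$ and output it.

Step 3 is well defined because $f$ itself is plausible.

*Proof of Theorem 4.1.* Put $t=\lceil\sqrt{nL\ln n/\ln m}\,\rceil$. If $t\ge n$ or $m>n$, then reading all the labels costs $O(k_0+m)$ queries and we output $y$. Otherwise run Algorithm 1 with $h=\lceil4nL/t\rceil$. In this case
$$t\ge\sqrt n,\qquad h\ge4L,\qquad n^{1/4}\le k_0\le h\le4k_0+1.$$
By Lemmas 4.2–4.4, each of steps 1, 4 and 5 uses $O(k_0+m)$ queries.

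*The estimates.* For a fixed pair in $F$, apply Bernstein's inequality to the sampled values of $\frac ntx_i$ and of $\frac nt|x_i|$. In both cases the total variance is at most $nW/t$ and each term is within $2n/t$ of its mean. The deviation bound is thus at most $\sqrt{hW/2}+h/3\le\sqrt{h(W+h)}$. With probability at least $1-4M^2e^{-L}=1-\delta/2$, it holds for all pairs at once. Condition on a sample with this property.

For the $f$ chosen in step 2 and any $g'\in F$, write $V(g')=W(f,g')+h$. Then
$$\big|(\hat s(f)-\hat s(g'))-(s(f)-s(g'))\big|\le\sqrt{hV(g')}.\tag{3}$$
Also $|\hat W-W|\le\sqrt{h(W+h)}\le W/2+h$, which gives
$$V(g')\le\hat V(g')\le5V(g').\tag{4}$$

*The deficit.* Let $f^*$ be a best member of $F$, let $g$ be the rival chosen in step 3, and put $V=V(g)$. Since $s(f)\le s(f^*)$, inequalities (3) and (4) show that $f^*$ is plausible. Hence
$$V(f^*)\le\hat V(f^*)\le\hat V(g)\le5V.$$
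Since $\hat s(f)\ge\hat s(f^*)$ and $g$ is plausible, (3) and (4) now give
$$s(f^*)-s(f)\le\sqrt{5hV},\qquad s(f)-s(g)\le(\sqrt5+1)\sqrt{hV}.\tag{5}$$
Therefore
$$s(f^*)-\frac{s(f)+s(g)}2\le4\sqrt{hV}.\tag{6}$$

*The gain.* Let $z$ be the result of step 4 and let $W=W(f,g)$.

If $W\ge B$, then $V\le2W$. Except with probability $e^{-64h}\le\delta/2$, Lemma 4.4 gives a gain of $\sqrt{BW}/16=4\sqrt{2hW}\ge4\sqrt{hV}$ over the average of $s(f)$ and $s(g)$. By (6), $s(z)\ge s(f^*)$.

If $W<B$, then $V\le8193h$. By (5), $s(z)\ge s(f)\ge s(f^*)-203h$.

In both cases, step 5 reaches a score of at least $\min\{n,s(f^*)+h\}$. $\square$

### 4.3 Proofs of the main theorems

Theorem 4.1 with $\delta=1/3$ gives the upper bound in Theorem 1.1. For $m\le n$ its cost is $O(\sqrt{n\log M}+m)$. For $m>n$, reading all the labels costs $O(m)$. Evaluating the pool costs $M$. Together these give the upper bound in Theorem 1.2. Fact 2.1(a) gives the upper bound in Theorem 1.3.

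For the lower bounds, recall that $K_{\rm sel}\ge K\ge\max\{1,\min\{M,m\}/6\}$. This supplies the terms in $m$, covers bounded $n$, and absorbs the $+1$ in Theorem 3.4. In Theorems 1.1 and 1.3 it also covers $m>n$, where both claimed expressions are $\Theta(m)$. For $m\le n$ we have $\rho\ge n^\gamma$, so $\ln\rho=\Omega(\ln n)$ and $\ln d=\Omega(\ln m)$. Theorem 3.4 then gives the remaining terms.

For Theorem 1.2, use Theorem 3.6 when $M<n^3$ and Theorem 3.4 when $n^3\le M\le e^{n/\rho_0}$. For larger $M\le2^n$, use the monotonicity of $K$ in $M$. $\square$

## A Proof of Lemma 3.3

We may assume that the attack is deterministic and makes exactly $k$ queries. Let $z$ be its output and $\alpha=\frac1d+\beta$ its expected accuracy, and assume $\beta>0$.

For a point $i$ and a set $S\subseteq[n]\setminus\{i\}$, let $O_{i,S}$ consist of the transcript $T$ and all labels outside $S\cup\{i\}$. Define
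$$J(p)=\mathbb E_{i,S}\,I(y_i;O_{i,S}),$$
where $i$ is uniform and $S$ contains each other point independently with probability $p$. The next lemma says that a small bias forces the information about $y_i$ to grow in proportion to $r$ when only a $1/r$ fraction of the other labels stays hidden.

**Lemma A.1.** *For every integer $r\ge1$, $\ \beta\le3J(1/r)+5\sqrt{\alpha J(1/r)/r}$.*

*Proof.* Fix a point $i$, labels $\ell,\ell'\in[d]$, and a partition $S_1,\dots,S_r$ of $[n]\setminus\{i\}$, with empty parts allowed. Write $\Pr_\ell$ for probability given $y_i=\ell$. Until the final averaging step, expectations are under $\Pr_\ell$.

*Likelihood ratios.* Let $q^1,\dots,q^k$ be the queries. For $a\in[r]$ and $j\le k$, define the following.

- $Z_a^j\in\mathbb Z^j$ lists the scores of $q^1,\dots,q^j$ on $S_a$.
- $p_a^j$ is the probability mass function of that list when these queries are held fixed and the labels on $S_a$ are drawn afresh.
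- $e^j\in\mathbb Z^j$ lists the values $\mathsf{Ind}(q_i=\ell)-\mathsf{Ind}(q_i=\ell')$ for $q=q^1,\dots,q^j$.

Put $\Lambda_a^0=1$ and
$$\Lambda_a^j=\frac{p_a^j(Z_a^j+e^j)}{p_a^j(Z_a^j)}.$$
Fix the labels outside $S_a\cup\{i\}$. A transcript that requires scores $Z_a^k$ on $S_a$ when $y_i=\ell$ requires scores $Z_a^k+e^k$ when $y_i=\ell'$. So $\Lambda_a^k$ is the likelihood ratio of $O_{i,S_a}$ under $\ell'$ against $\ell$. Consequently, for every event $E$ determined by $T$,
$$\Pr\nolimits_{\ell'}[E]\ge\mathbb E[\mathsf{Ind}(E)\Lambda_a^k].\tag{7}$$
If $Q_{a,\ell}$ denotes the law of $O_{i,S_a}$ given $y_i=\ell$, we also have
$$\theta_a:=1-\mathbb E\sqrt{\Lambda_a^k}=\tfrac12\big\|\sqrt{Q_{a,\ell}}-\sqrt{Q_{a,\ell'}}\big\|_2^2.$$

*Orthogonal martingales.* Let $\mathcal G_j$ be generated by $Z_1^j,\dots,Z_r^j$. Given $y_i=\ell$, it determines the first $j$ answers and hence the next query. Each atom of $\mathcal G_j$ prescribes the scores of fixed queries on each part separately. So given $\mathcal G_j$, the label vectors on the parts are independent, and each is uniform subject to its own constraints.

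Given $\mathcal G_{j-1}$, the next score on $S_a$ therefore equals $x$ with probability $p_a^j(Z_a^{j-1},x)/p_a^{j-1}(Z_a^{j-1})$. Summing over the values $x$ of positive probability gives $\mathbb E[\Lambda_a^j\mid\mathcal G_{j-1}]\le\Lambda_a^{j-1}$. Moreover, $\Lambda_1^j,\dots,\Lambda_r^j$ are independent given $\mathcal G_{j-1}$.

Let $X_a^j=\min\{\sqrt{\Lambda_a^j},2\}$. Both $X_a^j$ and its square are nondecreasing concave functions of $\Lambda_a^j$, so both are supermartingales. Write the Doob decomposition as $1-X_a^k=D_a+N_a$, where
$$D_a=\sum_j\Delta_a^j,\qquad\Delta_a^j=X_a^{j-1}-\mathbb E[X_a^j\mid\mathcal G_{j-1}]\ge0,$$
and $N_a$ is a sum of martingale differences. Conditional independence gives $\mathbb E[N_aN_{a'}]=0$ for $a\ne a'$.

We have $\max\{x-2,0\}\le(x-1)^2/4$ for all $x$, and $\mathbb E(\sqrt{\Lambda_a^k}-1)^2\le2\theta_a$. Hence
$$\mathbb ED_a=\mathbb E[1-X_a^k]\le\tfrac32\theta_a.$$
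Since $(X_a^j)^2$ is a supermartingale,
$$\mathrm{Var}(X_a^j\mid\mathcal G_{j-1})\le(X_a^{j-1})^2-(X_a^{j-1}-\Delta_a^j)^2\le4\Delta_a^j.$$
Summing over $j$ gives $\mathbb EN_a^2\le6\theta_a$.

Now average (7) over $a$ and use $1-\Lambda_a^k\le1-(X_a^k)^2\le2(1-X_a^k)$. With $\theta=\frac1r\sum_a\theta_a$, the Cauchy–Schwarz inequality yields
$$\Pr\nolimits_\ell[E]-\Pr\nolimits_{\ell'}[E]\le\frac2r\sum_a\mathbb ED_a+\frac2r\sqrt{\Pr\nolimits_\ell[E]\sum_a\mathbb EN_a^2}\le3\theta+5\sqrt{\Pr\nolimits_\ell[E]\,\theta/r}.\tag{8}$$

*Averaging.* Take $E=\{z_i=\ell\}$. Choose $i,\ell,\ell'$ uniformly and independently, and place each other point in an independent uniformly random part. The average of $\Pr_\ell[E]$ is $\alpha$, and the average of $\Pr_{\ell'}[E]$ is at most $1/d$.

The average of $\theta_a$ over $\ell,\ell'$ is the variance of the random vector $\sqrt{Q_{a,\ell}}$. With $Q_a=\frac1d\sum_\ell Q_{a,\ell}$, it is therefore at most
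$$\frac1d\sum_\ell\big\|\sqrt{Q_{a,\ell}}-\sqrt{Q_a}\big\|_2^2\le\frac1d\sum_\ell D(Q_{a,\ell}\|Q_a)=I(y_i;O_{i,S_a}).$$
So the overall average of $\theta$ is at most $J(1/r)$. Averaging (8) and applying Cauchy–Schwarz once more proves the lemma. $\square$

*Proof of Lemma 3.3.* Give the points independent uniform marks in $[0,1]$, and expand $H(T)=I(y;T)$ by the chain rule in decreasing order of marks. The term for point $i$ is $I(y_i;O_{i,S})$, where $S$ is the set of points with a smaller mark. Averaging over the marks gives
$$\int_0^1J(p)\,dp=\frac{H(T)}n\le\iota\ln R.$$

By data processing, $J$ is nonincreasing. If $J(1/r)>2r\iota$ held for every $r\le R$, we would get
$$\int_0^1J(p)\,dp\ge\sum_{r=1}^R\frac{J(1/r)}{r(r+1)}>\sum_{r=1}^R\frac{2\iota}{r+1}\ge\iota\ln R,$$
a contradiction. So some $r\le R$ has $J(1/r)\le2r\iota$. For this $r$, Lemma A.1 gives
$$\beta\le6R\iota+\sqrt{50\iota(1/d+\beta)}\le6R\iota+\sqrt{50\iota/d}+\frac\beta2+25\iota.$$
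Rearranging and using $R\ge2$, we obtain $\beta\le40R\iota+15\sqrt{\iota/d}$. $\square$
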